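\documentclass[10pt]{article}
\usepackage{amssymb,amsmath}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\def\R{{\mathbb R}}
\def\C{{\mathbb C}}
\def\K{{\mathbb K}}
\def\J{{\mathbb J}}
\def\L{{\mathbb L}}
\def\S{{\mathbb S}}
\def\X{{\mathcal X}}
\def\F{{\mathcal F}}
\def\E{{\mathcal E}}
\def\Z{{\mathcal Z}}
\def\W{{\mathcal W}}
\def\cA{{\mathcal A}}
\def\cH{{\mathcal H}}
\def\cR{{\mathcal R}}
\def\ep{\epsilon}
\def\diag{\mathrm{diag}}
\def\spn{\mathrm{span}}
\def\lmax{\lambda_{\max}}
\def\wt{\widetilde}
\def\wh{\widehat}
\newcommand{\bmat}[1]{\left[\begin{matrix}#1\end{matrix}\right]}
\newcommand{\pf}{\noindent{\bf Proof: }}
\newcommand{\eop}{\hfill$\blacksquare$\medskip}

\title{\sc Structured mapping problems for scalar products with normal cosquare}
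\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

{\small\noindent{\bf Abstract.}
Let $\S$ be the Jordan or the Lie algebra of a scalar product with matrix $M$. Adhikari and Alam found the solutions $A\in\S$ of $AX=B$ of least Frobenius and spectral norm when the scalar product is both orthosymmetric and unitary. We solve this problem whenever the cosquare $M^{-*}M$ is normal, a condition implied by either of their two assumptions alone. Under this condition we decide solvability, describe all solutions, obtain the least Frobenius norm solution from a Sylvester equation, express the least spectral norm through a maximization in one real variable, and parametrize all solutions that attain it. We also prove a sharp bound on the least spectral norm in terms of the condition number $\kappa$ of $M$. For each orthosymmetric scalar product, the worst ratio of the structured to the unstructured minimal spectral norm is exactly $\kappa$.

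\medskip\noindent{\bf Keywords.} Structured mapping problem, Jordan and Lie algebras, cosquare, Riccati inequality, structured backward error.

\medskip\noindent{\bf AMS subject classification:} 15A24, 15A60, 15A63, 65F15.}

\section{Introduction}

The free vibrations of an undamped structure obey $M\ddot q+Sq=0$, where $M$ and $S$ are real symmetric and $M$ is positive definite. The system matrix $A=M^{-1}S$ is self-adjoint for the scalar product $x^TMy$. Suppose that measured modes $X$ and squared frequencies $D$ do not satisfy $AX=XD$, and that we wish to correct the stiffness $S$ so that they do. The change $E$ in $A$ must make $ME$ symmetric and satisfy $EX=B:=XD-AX$.

\medskip\noindent{\sc Problem 1.} {\bf (Symmetrizable mapping problem)} Among all $E$ with $(ME)^T=ME$ and $EX=B$, find those of least norm.
\medskip

A mass matrix is seldom orthogonal. Coordinates in which $M=I$ do exist, but passing to them changes the norm of $E$. We are therefore led to the following problem for a general scalar product on $\K^n$, where $\K=\R$ or $\C$.

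\medskip\noindent{\sc Problem 2.} {\bf (Structured mapping problem)} Let $\S$ be the Jordan or the Lie algebra of a scalar product on $\K^n$. For $X,B\in\K^{n\times p}$ put
\[
\S(X,B):=\{A\in\S: AX=B\},\qquad \sigma^\S(X,B):=\inf\{\|A\|:A\in\S(X,B)\}.
\]
\begin{itemize}
\item {\bf Existence:} Decide whether $\S(X,B)$ is nonempty.
\item {\bf Characterization:} Describe $\S(X,B)$, compute $\sigma^\S(X,B)$, and find every optimal solution, that is, every $A\in\S(X,B)$ with $\|A\|=\sigma^\S(X,B)$.
\end{itemize}

Hermitian, skew-Hermitian and symmetric solutions of $AX=B$ were studied in \cite{KM,Sun,Tis}. Mackey, Mackey and Tisseur \cite{MMT} treated a pair of vectors and an orthosymmetric scalar product, which for their minimal norm results is also unitary. The closest work to ours is that of Adhikari and Alam \cite[Theorems 3.1 and 3.3]{AA}. They solved Problem 2 for a pair of matrices and a unitary $M$ with $M^*=\pm M$, and showed that the least spectral norm is then the unstructured one, $\|BX^\dagger\|_2$. Later extensions to least-squares problems \cite{AA2} and to doubly structured mappings \cite{BS} use the same scalar products. In that setting $A\mapsto MA$ is an isometry onto a space of (skew-)symmetric or (skew-)Hermitian matrices, and the dilation theorem of Davis, Kahan and Weinberger \cite{DKW} applies. Without unitarity the map is not an isometry, and without orthosymmetry its image is in general none of these spaces. Problem 2 is also related to the minimization of $\|A-BZC\|$ over structured $Z$. For symmetric and skew-symmetric $Z$ this has a closed-form solution in the Frobenius norm \cite{LL}, and \cite{WLL} gives an iterative method for the other Schatten norms.

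We assume only that the cosquare $K=M^{-*}M$ is normal. This covers every orthosymmetric scalar product, unitary or not, and every unitary scalar product, orthosymmetric or not. Under this assumption our contributions are the following.
\begin{itemize}
\item We give a solvability criterion (Theorem \ref{exist}), for which diagonalizability of $K$ is enough. We describe all solutions and the optimal solution for the Frobenius norm (Theorem \ref{main}(a)).
\item We give an exact formula for the least spectral norm, and a bijection from a set of structured contractions onto the set of optimal solutions (Theorem \ref{main}(b)).
\item We prove that the least spectral norm lies between $\max(\alpha,\beta)$ and $\sqrt{\kappa\alpha\beta}$ (Theorem \ref{main}(c)). Here $\alpha$ and $\beta$ are the minimal norms of two unstructured problems and $\kappa$ is the condition number of $M$. Both bounds are sharp. Among orthosymmetric scalar products, the formula $\|BX^\dagger\|_2$ of \cite{AA} holds for all solvable data exactly when $\kappa=1$ (Proposition \ref{sharp}).
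\end{itemize}
We do not solve the minimal norm problems when $K$ is not normal.

Several of our tools are classical. In place of the dilation theorem we use a Riccati inequality. The test for its solvability is an instance of the Kalman--Yakubovich--Popov lemma \cite{Ran}, and its extreme solutions come from the theory in \cite{Wil,LR}. They play the role of Kre\u{\i}n's extreme self-adjoint contractive extensions \cite{Kre}. We include proofs of what we need from this theory. The Frobenius norm is handled by normal equations, as in \cite{Hig,LL}. For orthosymmetric scalar products, the existence criterion and the description of all solutions already follow from the argument of \cite{AA}.

\medskip\noindent{\bf Notation.} We write $X^T$, $X^H$ and $X^\dagger$ for the transpose, conjugate transpose and Moore--Penrose inverse of $X$, and $\spn(X)$ for its column space. The spectral and Frobenius norms are $\|\cdot\|_2$ and $\|\cdot\|_F$, and $\sigma_2^\S$, $\sigma_F^\S$ are the corresponding minima. Vectors carry the Euclidean norm. Hermitian matrices are ordered by positive semidefiniteness. Matrices with no columns are allowed.

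\section{Scalar products and structured matrices}

Fix $*\in\{T,H\}$, with $*=T$ if $\K=\R$. Put $\wt Y:=(Y^H)^*$, so that $\wt Y=\overline Y$ if $*=T$ and $\wt Y=Y$ if $*=H$. A nonsingular $M\in\K^{n\times n}$ defines the scalar product $x^*My$ and the adjoint $A^\star:=M^{-1}A^*M$. Fix $\ep\in\{1,-1\}$ and let
\[
\S:=\{A\in\K^{n\times n}:A^\star=\ep A\}.
\]
This is the Jordan algebra $\J$ if $\ep=1$ and the Lie algebra $\L$ if $\ep=-1$.

The {\em cosquare} of $M$ is $K:=M^{-*}M$; see \cite{HS}. Direct computation gives
\begin{equation}\label{cosq}
M=M^*K,\qquad A^{\star\star}=K^{-1}AK.
\end{equation}
Hence every $A\in\S$ commutes with $K$. As in \cite{MMT2}, the scalar product is {\em orthosymmetric} if $K$ is a multiple of $I$, and {\em unitary} if $M$ is a multiple of a unitary matrix. In both cases $K$ is unitary, and so normal.

Let $\X\subset\K^n$ be a $K$-invariant subspace, $P$ the orthogonal projection onto $\X$, and $Q$ an isometry with $QQ^H=I-P$. Define
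\begin{equation}\label{EQ}
K_Q:=Q^HKQ,\qquad E_Q(Z):=M^{-1}\wt QZQ^H,\qquad \Z_Q:=\{Z:Z=\ep Z^*K_Q\},
\end{equation}
where $Z$ is a square matrix over $\K$. If $K=\pm I$, then $\Z_Q$ is the space of symmetric, skew-symmetric, Hermitian or skew-Hermitian matrices.

\begin{lemma}\label{hom}
A matrix $E$ satisfies $EP=E^\star P=0$ if and only if $E=E_Q(Z)$ for some $Z$. Moreover $E_Q(Z)^\star=E_Q(Z^*K_Q)$. Consequently $\{E\in\S:EP=0\}=E_Q(\Z_Q)$.
\end{lemma}

\pf By (\ref{cosq}), $M\X=M^*\X$. So $E^\star P=0$ is equivalent to $E^*M^*P=0$, that is, to $\wt PME=0$. Together with $EP=0$ this says that $ME=\wt QZQ^H$. Next, $E_Q(Z)^\star=M^{-1}\wt QZ^*Q^HK$, and $Q^HK=K_QQ^H$ because $Q^HKP=0$. The last claim follows since $E_Q$ is injective. \eop

When $K$ is normal, let $P_\lambda$ be its spectral projections and put
\[
\E(A):=\sum_\lambda P_\lambda AP_\lambda,\qquad \Pi(A):=\tfrac12\,\E(A+\ep A^\star).
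\]

\begin{lemma}\label{pinch}
Let $K$ be normal. Then $\Pi$ maps $\K^{n\times n}$ into $\S$ and fixes each element of $\S$. For the spectral and the Frobenius norms, $\|\Pi(A)\|\le\frac12(\|A\|+\|A^\star\|)$. If $P$ and $C$ commute with $K$ and $AP=\ep A^\star P=C$, then $\Pi(A)P=C$.
\end{lemma}

\pf The map $\E$ is the average of the unitary similarities by the matrices $\sum\pm P_\lambda$, so it does not increase either norm. If $K$ is real, conjugation permutes the $P_\lambda$, so $\E$ preserves real matrices. The map $\mathcal T(A):=A^{\star\star}$ multiplies $P_\lambda AP_\nu$ by $\nu/\lambda$. Hence $\E$ is the projection onto the kernel of $\mathrm{id}-\mathcal T$ along its range. The map $\star$ is additive and commutes with $\mathcal T$, so it preserves both subspaces and commutes with $\E$. Therefore $\Pi(A)^\star=\frac12\E(A^\star+\ep\mathcal TA)=\ep\Pi(A)$. Finally, $\E$ fixes every matrix that commutes with $K$, and $\E(Y)P=\E(YP)$ when $P$ commutes with $K$. This gives the remaining claims. \eop

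\section{Solving the structured mapping problem}

Let $d$ be the degree of the minimal polynomial of $K$. Given $X,B\in\K^{n\times p}$, put
\[
X_K:=[X,\,KX,\dots,K^{d-1}X],\qquad B_K:=[B,\,KB,\dots,K^{d-1}B].
\]
The subspace $\X:=\spn(X_K)$ is $K$-invariant. Define
\begin{equation}\label{data}
P:=X_KX_K^\dagger,\qquad C:=B_KX_K^\dagger,\qquad \F:=C+\ep C^\star(I-P).
\end{equation}
For an orthosymmetric scalar product, $d=1$, $X_K=X$ and $B_K=B$.

\begin{theorem}[Existence]\label{exist}
Let $K$ be diagonalizable over $\C$. Then $\S(X,B)\neq\emptyset$ if and only if
\[
\mbox{\rm(a)}\ \ B_KX_K^\dagger X_K=B_K\qquad\mbox{and}\qquad\mbox{\rm(b)}\ \ B_K^*MX_K=\ep X_K^*MB_K.
\]
If these conditions hold and $K$ is normal, then $P$ and $C$ commute with $K$, $\F\in\S(X,B)$, and $\S(X,B)=\{A\in\S:AP=C\}$.
\end{theorem}

\pf If $A\in\S(X,B)$, then $AK=KA$, so $AX_K=B_K$. This gives (a) and $AP=C$. Multiplying $A^*M=\ep MA$ by $X_K^*$ and $X_K$ gives (b).

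Conversely, assume (a) and (b), and first let $K$ be normal. Then $\X^\perp$ is $K$-invariant too, so $PK=KP$. By (a), $CK^jX=K^jB$ for $0\le j<d$, and hence for all $j\geq0$ by the minimal polynomial. Thus $CK=KC$ on $\X$, while both products vanish on $\X^\perp$. In particular $C^{\star\star}=C$. Multiplying (b) by $(X_K^\dagger)^*$ and $X_K^\dagger$ gives $P^\star C=\ep C^\star P$. Therefore
\[
\F^\star=C^\star+\ep(I-P^\star)C=C^\star(I-P)+\ep C=\ep\F.
\]
Also $\F P=C$, and any $A$ with $AP=C$ satisfies $AX=CX=B$.

If $K$ is only diagonalizable, choose a nonsingular $S\in\K^{n\times n}$ such that $S^{-1}KS$ is normal. Replace $(M,A,X,B)$ by $(S^*MS,S^{-1}AS,S^{-1}X,S^{-1}B)$. The cosquare becomes $S^{-1}KS$. Solvability is unchanged, and so are (b) and (a), the latter being the inclusion $\ker X_K\subset\ker B_K$. \eop

\begin{remark}\rm
Diagonalizability cannot be omitted. For $*=H$ and $M=\bmat{0&1\\1&i}$ we have $K=\bmat{1&2i\\0&1}$, and $\J$ consists of the real matrices $\bmat{a&c\\0&a}$. The pair $X=e_1$, $B=ie_1$ satisfies (a) and (b), but $\J(X,B)=\emptyset$.
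\end{remark}

We now state the main result. It uses the Hermitian matrix
\begin{equation}\label{Psi}
\Psi(t):=\bmat{CC^H-t^2M^{-1}(I-\wt P)M^{-H}&tY\\ tY^H&\wt C\wt C^H-t^2M^{-H}(I-P)M^{-1}},
\end{equation}
where $t\in\R$ and $Y:=(C-\ep C^\star)M^{-1}$.

\begin{theorem}[Characterization]\label{main}
Let $K$ be normal and $\S(X,B)\ne\emptyset$. Let $Q$ be an isometry with $QQ^H=I-P$. Then
\[
\S(X,B)=\{\F+E_Q(Z):Z\in\Z_Q\}.
\]

\noindent{\bf (a) Frobenius norm:} Put $V:=M^{-1}\wt Q$, $G:=V^HV$ and $F:=\F Q$. The equation
\begin{equation}\label{sylv}
GZ+(K_QK_Q^H)^*ZG^*=-V^HF-\ep(V^HFK_Q^H)^*
\end{equation}
has a unique solution $Z_F$. The matrix $\F+E_Q(Z_F)$ is the only optimal solution, and $\sigma_F^\S(X,B)^2=\|C\|_F^2+\|F+VZ_F\|_F^2$.

\medskip\noindent{\bf (b) Spectral norm:} Let $B\ne0$ and $\sigma:=\sigma_2^\S(X,B)$. Then
\begin{equation}\label{formula}
\sigma^2=\sup_{t\ge0}\ \lmax(\Psi(t)).
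\end{equation}
The matrix $A_o$ constructed in {\rm(\ref{Ao})} below is optimal. Let the columns of $U_o$ and $V_o$ span its left and right singular subspaces for the singular value $\sigma$. Let $W$ be an isometry onto the orthogonal complement of the smallest $K$-invariant subspace containing the columns of $[X,\,V_o,\,M^{-1}\wt U_o]$. For $Z\in\Z_W$ put
\[
\gamma(Z):=\lmax\left(-(\Omega^\dagger)^{1/2}\bmat{0&E_W(Z)\\E_W(Z)^H&0}(\Omega^\dagger)^{1/2}\right),\quad
\Omega:=\bmat{\sigma I&A_o\\A_o^H&\sigma I}.
\]
Then $\gamma(Z)>0$ for $Z\neq0$, and the map
\begin{equation}\label{param}
Z\longmapsto A_o+\frac{\|Z\|_2}{\gamma(Z)}\,E_W(Z),\qquad 0\longmapsto A_o,
\end{equation}
is a bijection from $\{Z\in\Z_W:\|Z\|_2\le1\}$ onto the set of optimal solutions. In particular, the optimal solution is unique if and only if $\Z_W=\{0\}$.

\medskip\noindent{\bf (c) Bounds:} Put $\alpha:=\|B_KX_K^\dagger\|_2$, $\beta:=\|MB_K(MX_K)^\dagger\|_2$ and $\kappa:=\|M\|_2\|M^{-1}\|_2$. Then
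\begin{equation}\label{bounds}
\max(\alpha,\beta)\ \le\ \sigma_2^\S(X,B)\ \le\ \sqrt{\kappa\alpha\beta}\ \le\ \kappa\alpha .
\end{equation}
\end{theorem}

\pf The description of $\S(X,B)$ follows from Theorem \ref{exist} and Lemma \ref{hom}. Consider the larger affine set
\[
\W:=\{A\in\K^{n\times n}:AP=\ep A^\star P=C\}.
\]
By Lemma \ref{hom}, $\W$ consists of the matrices $\F+E_Q(Z)$ with $Z$ arbitrary. By Lemma \ref{pinch}, $\Pi$ maps $\W$ onto $\S(X,B)$.

\medskip{\em Frobenius norm.} For $A=\F+E_Q(Z)$, Lemma \ref{hom} gives
\[
f(A):=\|A\|_F^2+\|A^\star\|_F^2=2\|C\|_F^2+\|F+VZ\|_F^2+\|F+\ep VZ^*K_Q\|_F^2 .
\]
Since $V$ has full column rank, this is a strictly convex quadratic function of $Z$. It has exactly one stationary point, which is its minimizer. Stationarity means
\[
V^H(F+VZ)+\ep\big(V^H(F+\ep VZ^*K_Q)K_Q^H\big)^*=0,
\]
and this is (\ref{sylv}). By Lemma \ref{pinch}, $f(\Pi(A))=2\|\Pi(A)\|_F^2\le f(A)$. So the unique minimizer of $f$ on $\W$ is fixed by $\Pi$ and lies in $\S(X,B)$. As $f(A)=2\|A\|_F^2$ on $\S$, part (a) follows.

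\medskip{\em Reduction to a Hermitian problem.} Part (c) is trivial if $B=0$, so let $B\ne0$. Write $\wh A:=\diag(A,\wt A)$, and put
\[
L:=\bmat{0&\ep M^H\\M&0},\qquad
\cA:=\{S\in\C^{2n\times2n}: LS\mbox{ is Hermitian},\ S\wh P=\wh C\}.
\]
The matrix $L\wh A$ is Hermitian if and only if $MA=\ep A^*M$. Hence $\wh A\in\cA$ for every $A\in\S(X,B)$, and $\|\wh A\|_2=\|A\|_2$.

In the other direction, let $S\in\cA$ have diagonal blocks $S_1,S_2$. Then
\[
MS_1=\ep S_2^HM,\qquad S_1P=C,\qquad S_2\wt P=\wt C.
\]
If $\K=\R$, replace $S_1,S_2$ by their real parts. This preserves the three relations and does not increase norms. Now $A:=\wt S_2$ satisfies $\ep A^\star=S_1$, so $A\in\W$. By Lemma \ref{pinch}, the real-linear map
\[
\Theta(S):=\tfrac12\,\E(S_1+\wt S_2)=\Pi(A)
\]
sends $\cA$ into $\S(X,B)$, with $\|\Theta(S)\|_2\le\|S\|_2$. Also $\Theta(\wh A)=A$ for $A\in\S(X,B)$. Thus $\sigma=\min\{\|S\|_2:S\in\cA\}$, and $\Theta$ maps minimizers to optimal solutions.

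We solve the problem on $\cA$ in Theorem \ref{special} below, whose proof is independent of the present one. Apply it to $(L,\wh P,\wh C)$. Here
\[
L^{-1}=\bmat{0&M^{-1}\\ \ep M^{-H}&0},
\]
so the matrix $\Phi(t)$ of (\ref{Phi}) has the same diagonal blocks as $\Psi(t)$, and its $(1,2)$ block is $i\ep tY$. Hence $\Phi(t)$, $\Psi(t)$ and $\Psi(-t)$ are unitarily similar, and Theorem \ref{special}(a) gives (\ref{formula}).

The condition number of $L$ is $\kappa$, and $\|\wh C\|_2=\alpha$. The number called $\beta$ in Theorem \ref{special} is the larger of
\[
\max_{0\ne x\in\X}\frac{\|MCx\|}{\|Mx\|}\qquad\mbox{and}\qquad\max_{0\ne x\in\X}\frac{\|M^*Cx\|}{\|M^*x\|}.
\]
The first is $\|MB_K(MX_K)^\dagger\|_2$. The second equals the first, because $M^*=MK^{-1}$, $KC=CK$ and $K\X=\X$. So (c) follows from Theorem \ref{special}(c).

\medskip{\em All optimal solutions.} Let $A_c\in\cA$ be the minimizer given by Theorem \ref{special}(b), and define
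\begin{equation}\label{Ao}
A_o:=\Theta(A_c).
\end{equation}
Then $A_o$ is optimal. Let $A$ be any optimal solution. By Theorem \ref{special}(b), $A_c-\delta(\wh A-A_c)$ is a minimizer on $\cA$ for some $\delta>0$. Hence $A':=A_o-\delta(A-A_o)$ is optimal, and $A_o=(A'+\delta A)/(1+\delta)$. For a unit vector $v\in\spn(V_o)$ we have $\|A_ov\|=\sigma$, while $\|Av\|\le\sigma$ and $\|A'v\|\le\sigma$. Strict convexity of the Euclidean ball gives $Av=A_ov$. The same argument applies to $A^H$ and $U_o$. Thus $E:=A-A_o\in\S$ satisfies
\begin{equation}\label{pinned}
EX=0,\qquad EV_o=0,\qquad E^HU_o=0.
\end{equation}
For $E\in\S$ we have $E^*=\ep MEM^{-1}$, so the third condition is equivalent to $EM^{-1}\wt U_o=0$. Since $E$ commutes with $K$, Lemma \ref{hom} shows that the matrices $E\in\S$ satisfying (\ref{pinned}) are exactly the $E_W(Z)$ with $Z\in\Z_W$.

Take such an $E=E_W(Z)$ and put $\Delta:=\bmat{0&E\\E^H&0}$. Then $A_o+E\in\S(X,B)$, and this solution is optimal if and only if $\Omega+\Delta\ge0$. We have $\Omega\ge0$ and $\ker\Omega\subset\spn(U_o)\oplus\spn(V_o)\subset\ker\Delta$. Therefore $\Omega+\Delta\ge0$ if and only if $\gamma(Z)\le1$. If $Z\ne0$, then $\Delta$ has a negative eigenvalue with an eigenvector in the range of $\Omega$, so $\gamma(Z)>0$. Finally, $\gamma$ is positively homogeneous. Rescaling each ray from $0$ therefore gives the bijection (\ref{param}). \eop

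\begin{remark}\rm
If the scalar product is unitary, then $\kappa=1$, and (\ref{bounds}) gives
\[
\sigma_2^\S(X,B)=\|B_KX_K^\dagger\|_2=\max_\lambda\|P_\lambda B(P_\lambda X)^\dagger\|_2 .
\]
The second equality holds because $\X$ is the orthogonal sum of the spaces $\spn(P_\lambda X)$ and $C$ commutes with each $P_\lambda$. In this case $V^HF$ is a multiple of $(CQ)^*MQ=0$, so $Z_F=0$. If the scalar product is orthosymmetric as well, we recover the minimum $\|BX^\dagger\|_2$ and the least Frobenius norm solution of \cite{AA}.
\end{remark}

It remains to solve the Hermitian problem. We reuse the letters above for the corresponding objects in that problem.

Let $L$ be any nonsingular complex matrix, with inverse $N$ and spectral condition number $\kappa$. Let $P$ be the orthogonal projection onto a subspace $\X$, and let $C\ne0$. Assume that
\[
\cA:=\{A:LA\mbox{ is Hermitian},\ AP=C\}
\]
contains a matrix $A_1$. Choose an isometry $Q$ with $QQ^H=I-P$, and put $V:=NQ$ and $F:=A_1Q$. For $A\in\cA$, the matrix $L(A-A_1)$ is Hermitian and vanishes on $\X$. Hence
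\[
\cA=\{A(D):D=D^H\},\qquad A(D):=A_1+VDQ^H.
\]
Define $\alpha:=\|C\|_2$, $\beta:=\max_{0\ne x\in\X}\|LCx\|/\|L^Hx\|$, and
\begin{equation}\label{Phi}
\Phi(t):=CC^H+it(CN^H-NC^H)-t^2N(I-P)N^H,\qquad t\in\R.
\end{equation}
For $\mu>\alpha$ put $\Gamma:=\mu^2I-CC^H>0$ and
\[
\cR(D):=(F+VD)^H\Gamma^{-1}(F+VD)-I,\qquad
\cH(\mu):=\bmat{V^H\Gamma^{-1}F&V^H\Gamma^{-1}V\\ I-F^H\Gamma^{-1}F&-F^H\Gamma^{-1}V}.
\]

\begin{theorem}[Hermitian solutions]\label{special}
Let $\varphi(t):=\lmax(\Phi(t))$ and $\rho^2:=\sup_{t\in\R}\varphi(t)$, $\rho\geq0$.

\smallskip\noindent{\bf (a)} We have $\varphi(0)=\alpha^2$, $\lim_{|t|\to\infty}\varphi(t)=\beta^2$, and $\min_{A\in\cA}\|A\|_2=\rho$.

\smallskip\noindent{\bf (b)} For $\mu>\rho$, the invariant subspaces of $\cH(\mu)$ for the open right and left half-planes have the form $\spn\bmat{I\\D_+(\mu)}$ and $\spn\bmat{I\\D_-(\mu)}$, with $D_\pm(\mu)$ Hermitian. These matrices converge monotonically to limits $D_\pm$ as $\mu\downarrow\rho$. The matrix
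\[
A_c:=A\big(\tfrac12(D_++D_-)\big)
\]
is a minimizer. For every minimizer $A$ there is $\delta>0$ such that $A_c-\delta(A-A_c)$ is a minimizer.

\smallskip\noindent{\bf (c)} We have $\max(\alpha,\beta)\le\rho\le\sqrt{\kappa\alpha\beta}\le\kappa\alpha$.
\end{theorem}

\pf If $P=I$, then $\cA=\{C\}$, $\Phi$ is constant, $\alpha=\beta=\rho$, and everything holds with $A_c=C$. So let $P\ne I$.

\medskip{\em Step 1: the lower bound.} For $A\in\cA$, the matrix $AN^H=N(LA)N^H$ is Hermitian. Since $A=C+AQQ^H$, this gives $CN^H-NC^H=V(AQ)^H-(AQ)V^H$. Also $AA^H=CC^H+(AQ)(AQ)^H$. Hence
\begin{equation}\label{key}
AA^H=\Phi(t)+(AQ-itV)(AQ-itV)^H\qquad(A\in\cA,\ t\in\R).
\end{equation}
In particular, $\rho$ is finite and $\|A\|_2\ge\rho$ for all $A\in\cA$. Taking $A=A_1$, we obtain
\begin{equation}\label{form}
u^H\Phi(t)u=\|A_1^Hu\|^2-\|F^Hu+itV^Hu\|^2 .
\end{equation}

\medskip{\em Step 2: the limit at infinity.} We have $\ker V^H=L^H\X$, and $A_1^HL^Hx=LA_1x=LCx$ for $x\in\X$. So $\beta$ is the maximum of $\|A_1^Hu\|$ over unit vectors $u\in\ker V^H$. Take a maximizing $u$ and put $u_t:=u+(i/t)L^HQF^Hu$. Since $V^HL^HQ=I$, we have $F^Hu_t+itV^Hu_t=O(1/|t|)$. By (\ref{form}), $\liminf_{|t|\to\infty}\varphi(t)\ge\beta^2$.

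Next let $w_t$ be a unit eigenvector of $\Phi(t)$ for $\varphi(t)$. As $\varphi$ is bounded below, (\ref{form}) shows that $tV^Hw_t$ is bounded. So every cluster point of $w_t$ as $|t|\to\infty$ lies in $\ker V^H$. Since $\varphi(t)\le\|A_1^Hw_t\|^2$, we get $\limsup_{|t|\to\infty}\varphi(t)\le\beta^2$. Clearly $\varphi(0)=\alpha^2$, so $\rho\ge\max(\alpha,\beta)$.

\medskip{\em Step 3: $\cH(\mu)$ has no imaginary eigenvalue if $\mu>\rho$.} Suppose that $\bmat{x\\y}$ is an eigenvector for the eigenvalue $i\omega$, $\omega\in\R$. With $u:=\Gamma^{-1}(Fx+Vy)$, the eigenvalue equation reads
\[
V^Hu=i\omega x,\qquad F^Hu=x-i\omega y.
\]
If $u=0$, then $x=i\omega y$ and $\omega x=0$, so $x=0$. Then $Vy=0$ and $y=0$, which is impossible. Thus $u\ne0$. Now
\[
u^H\Gamma u=(x-i\omega y)^Hx+(i\omega x)^Hy=\|F^Hu\|^2-\omega^2\|y\|^2,
\]
that is,
\[
\mu^2\|u\|^2=\|A_1^Hu\|^2-\omega^2\|y\|^2.
\]
If $\omega=0$, then $u\in\ker V^H$, and so $\mu\le\beta$. If $\omega\ne0$, take $t=1/\omega$. Then $F^Hu+itV^Hu=-i\omega y$, and (\ref{form}) gives $\mu^2\le\varphi(t)$. Both conclusions contradict $\mu>\rho$.

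\medskip{\em Step 4: extreme solutions.} Let $\mu>\rho$. Since $A(D)A(D)^H=CC^H+(F+VD)(F+VD)^H$,
\begin{equation}\label{ric}
\|A(D)\|_2\le\mu\iff\cR(D)\le0 .
\end{equation}
Write $\cH:=\cH(\mu)$, $R:=V^H\Gamma^{-1}V>0$, $S:=V^H\Gamma^{-1}F$ and $J:=\bmat{0&I\\-I&0}$. As $J\cH$ is Hermitian, the spectrum of $\cH$ is symmetric about the imaginary axis. By Step 3, each open half-plane contains half of the eigenvalues.

Let $Y=\bmat{Y_1\\Y_2}$ be a basis of the invariant subspace for one half-plane, with $\cH Y=Y\Lambda$. The matrix $\Xi:=Y^HJY$ satisfies $\Lambda^H\Xi+\Xi\Lambda=0$. Hence $\Xi=0$, that is, $Y_1^HY_2=Y_2^HY_1$. If $Y_1c=0$, then
\[
(Y_2c)^HR(Y_2c)=c^HY_2^H(SY_1+RY_2)c=c^HY_2^HY_1\Lambda c=c^HY_1^HY_2\Lambda c=0.
\]
So $Y_2c=0$, and $c=0$. Thus $Y_1$ is invertible and $Y_2Y_1^{-1}$ is Hermitian. This defines $D_\pm(\mu)$. Invariance of the two subspaces says that $\cR(D_\pm(\mu))=0$ and that $\Lambda_\pm:=S+RD_\pm(\mu)$ has its spectrum in the right, respectively left, open half-plane.

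For Hermitian $D$ and $E_\pm:=D-D_\pm(\mu)$, expansion gives
\[
\cR(D)=E_\pm RE_\pm+\Lambda_\pm^HE_\pm+E_\pm\Lambda_\pm .
\]
If $\cR(D)\le0$, then $\Lambda_\pm^HE_\pm+E_\pm\Lambda_\pm\le0$. Hence
\[
E_-=-\int_0^\infty e^{s\Lambda_-^H}(\Lambda_-^HE_-+E_-\Lambda_-)e^{s\Lambda_-}\,ds\ge0 .
\]
The same argument with $-\Lambda_+$ gives $E_+\le0$. By (\ref{ric}), $D_-(\mu)$ and $D_+(\mu)$ are therefore the least and the greatest Hermitian $D$ with $\|A(D)\|_2\le\mu$.

These sets of matrices $D$ shrink as $\mu$ decreases. So $D_-(\mu)$ increases and $D_+(\mu)$ decreases as $\mu\downarrow\rho$, and both converge. The limits satisfy $\|A(D_\pm)\|_2\le\rho$, which with Step 1 proves (a). Moreover, every minimizer $A(D)$ satisfies $D_-\le D\le D_+$.

\medskip{\em Step 5: the midpoint.} By convexity, $A_c$ is a minimizer. Let $u,v$ be unit left and right singular vectors of $A_c$ for $\rho$. The vectors $A(D_\pm)v$ have norm at most $\rho$ and their mean has norm $\rho$, so they are equal. Hence $(D_+-D_-)Q^Hv=0$. In the same way, $(D_+-D_-)V^Hu=0$.

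If $A=A(D)$ is a minimizer, then $0\le D-D_-\le D_+-D_-$. So $D-D_-$ also annihilates $Q^Hv$ and $V^Hu$. Thus $(A-A_c)v=0$ and $(A-A_c)^Hu=0$ for all such $u,v$. In bases of singular vectors of $A_c$, it follows that
\[
A_c-\delta(A-A_c)=\diag(\rho I,\ \Sigma-\delta E)
\]
for some $E$, where $\|\Sigma\|_2<\rho$. For small $\delta>0$ this matrix has norm $\rho$, which proves (b).

\medskip{\em Step 6: the upper bound.} Let $a$ and $b$ be the smallest and largest singular values of $L$. The definition of $\beta$ gives $\beta\le\kappa\alpha$, so only $\rho^2\le\kappa\alpha\beta$ remains to be shown. This is clear if $\rho=\beta$. Otherwise, by Step 2, $\Phi(t)u=\rho^2u$ for some $t\in\R$ and some unit vector $u$.

Let $A$ be a minimizer. By (\ref{key}),
\[
\rho^2\ge\|A^Hu\|^2=\rho^2+\|Q^H(A^H+itN^H)u\|^2 .
\]
So $v:=A^Hu/\rho$ is a unit vector and $Av=\rho u$. With $s:=t/\rho$, the vector $x:=v+isN^Hu$ lies in $\X$. Using $AN^H=NA^H$, we find
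\[
Cx=Ax=\rho(u+isNv),\qquad L^Hx=L^Hv+isu,\qquad LCx=\rho(Lu+isv).
\]
The numbers $v^HN^Hu=u^HAN^Hu/\rho$ and $v^HLu=v^HLAv/\rho$ are real. Hence the cross terms vanish in the squared norms of these four vectors, and
\begin{align*}
\|x\|^2&=1+s^2\|N^Hu\|^2\le (a^2+s^2)/a^2, & \|LCx\|^2&\ge\rho^2(a^2+s^2),\\
\|L^Hx\|^2&=\|L^Hv\|^2+s^2\le b^2+s^2, & \|Cx\|^2&\ge\rho^2(b^2+s^2)/b^2 .
\end{align*}
In particular $x\ne0$, and
\[
\alpha\beta\ \ge\ \frac{\|LCx\|}{\|x\|}\cdot\frac{\|Cx\|}{\|L^Hx\|}\ \ge\ \rho a\cdot\frac{\rho}{b}\ =\ \frac{\rho^2}{\kappa}.
\]
This proves (c). \eop

\begin{remark}\rm
For $\mu>\alpha$, we have $\mu>\rho$ if and only if $\cH(\mu)$ has no imaginary eigenvalue. One implication is Step 3. For the other, the absence of imaginary eigenvalues persists at a slightly smaller $\mu'$, and the construction in Step 4 then gives a solution of norm at most $\mu'$. So $\rho$ can be computed by bisection on $[\alpha,\kappa\alpha]$, in the manner of Byers \cite{Bye}. If $\rho>\alpha$, then by continuity and (\ref{ric}) the limits $D_\pm$ are the greatest and least Hermitian solutions of $\cR(D)=0$ at $\mu=\rho$.
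\end{remark}

The next result shows that (\ref{bounds}) cannot be improved.

\begin{proposition}\label{sharp}
{\bf (a)} For every orthosymmetric scalar product and $\S\in\{\J,\L\}$, the largest value of $\sigma_2^\S(X,B)/\|BX^\dagger\|_2$ over solvable pairs with $B\ne0$ is $\kappa$. In particular, $\sigma_2^\S(X,B)=\|BX^\dagger\|_2$ for all solvable pairs if and only if the scalar product is unitary.

\smallskip\noindent{\bf (b)} Let $\kappa>1$, $*=H$, $M=\diag(1,\kappa)$ and $\S=\J$. For every $\theta\in(1/\kappa,\kappa)$ there are $x,b\in\C^2$ with $\beta/\alpha=\theta$ and $\sigma_2^\S(x,b)=\sqrt{\kappa\alpha\beta}$.
\end{proposition}

\pf (a) By (\ref{bounds}) the ratio lies in $[1,\kappa]$, so we may assume $\kappa>1$. Write $M=\delta M^*$, where necessarily $|\delta|=1$. Let $x$ and $b$ be unit eigenvectors of $M^HM$ for its smallest and largest eigenvalues. Since $\wt{M^HM}=M^*(M^*)^H=MM^H$, the vectors $\wt x$ and $Mb$ are eigenvectors of $MM^H$ for different eigenvalues. Hence $x^*Mb=0$ and $b^*Mx=\delta(x^*Mb)^*=0$. By Theorem \ref{exist}, $\S(x,b)\ne\emptyset$. Here $\alpha=1$ and $\beta=\kappa$, so (\ref{bounds}) gives $\sigma_2^\S(x,b)=\kappa=\max(\alpha,\beta)$.

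(b) For $s>0$ put $x:=[is,\,1]^T$, $b:=[\kappa,\,is]^T$ and $w:=[1,\,is]^T$. Then $w^Hx=0$, and
\[
\J(x,b)=\left\{\bmat{0&\kappa\\1&0}+\xi M^{-1}ww^H:\xi\in\R\right\}.
\]
The $(1,2)$ entry of such a solution is $\kappa-i\xi s$. So $\sigma_2^\S(x,b)=\kappa$, attained only at $\xi=0$. On the other hand,
\[
\alpha^2=\frac{\kappa^2+s^2}{1+s^2},\qquad\beta^2=\frac{\kappa^2(1+s^2)}{\kappa^2+s^2}.
\]
Thus $\alpha\beta=\kappa$, and $\beta/\alpha$ runs through $(1/\kappa,\kappa)$ as $s$ varies. \eop

If $A$ and $\ep A^\star$ are only required to map $X_K$ to $B_K$, then Parrott's theorem \cite{Par,DKW} says that the least value of $\|A\|_2$ is $\max(\alpha,\beta)$. By (\ref{bounds}) and the case $\theta=1$ above, imposing $A\in\S$ raises this value by a factor of at most $\sqrt\kappa$, and this factor can occur.

\section{Applications to backward errors}

Let $A\in\S$, let $X\in\K^{n\times p}$ have full column rank, and let $D\in\K^{p\times p}$.

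\medskip\noindent{\sc Problem I.} Find the structured backward error
\[
\eta^\S(A,X,D):=\inf\{\|E\|_2:E\in\S,\ (A+E)X=XD\}
\]
and the perturbations $E$ that attain it.
\medskip

This is Problem 2 with $B:=XD-AX$. When $K$ is normal, Theorem \ref{exist} decides whether $\eta^\S$ is finite, and Theorem \ref{main} gives its value and all optimal perturbations. For an orthosymmetric scalar product, a finite $\eta^\S$ is at most $\kappa$ times the unstructured backward error $\|BX^\dagger\|_2$.

For Hermitian $M$, the problem for a block of vectors reduces to problems for single vectors, and these have a scalar formula.

\begin{corollary}\label{vector}
Let $\K=\C$, $*=H$ and $M=M^H$. For $\tau\in\R$ put $W_\tau:=(I+\tau^2M^{-2})^{-1}$. If $x\ne0$ and $x^HMb\in\R$, then
\begin{equation}\label{scalar}
\sigma_2^\J(x,b)=\sup_{\tau\in\R}\frac{g_\tau+\sqrt{g_\tau^2+(x^HW_\tau x)(b^HW_\tau b)}}{x^HW_\tau x},
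\end{equation}
where $g_\tau:=\tau\,\mathrm{Im}(b^HW_\tau M^{-1}x)$. If $X\ne0$ and $\J(X,B)\ne\emptyset$, then
\[
\sigma_2^\J(X,B)=\sup\{\sigma_2^\J(Xc,Bc):c\in\C^p,\ Xc\ne0\}.
\]
\end{corollary}

\pf Both claims are trivial if the right-hand side $b$ or $B$ is zero. Otherwise apply Theorem \ref{special} with $L=M$, so that $N=M^{-1}$ is Hermitian. We have
\[
\Phi(t)=(C-itNP)(C-itNP)^H-t^2N^2.
\]
Hence, for $\mu>0$, the inequality $\sigma_2^\J(X,B)\le\mu$ holds if and only if
\[
\|(\mu^2I+t^2N^2)^{-1/2}(b-itNx)\|\le\|x\|
\]
for all $t\in\R$ and all pairs $(x,b)=(Xc,Bc)$. This condition involves each pair separately, which proves the second claim.

Now put $t=\mu\tau$ and use $I-\tau^2NW_\tau N=W_\tau$. The condition becomes
\[
\mu^2\,x^HW_\tau x-2\mu g_\tau-b^HW_\tau b\ge0 .
\]
The roots of this quadratic in $\mu$ have a nonpositive product. So the condition says that $\mu$ is at least the larger root, and (\ref{scalar}) follows. \eop

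In particular, let $A=M^{-1}S$ come from a Hermitian pencil $S-\lambda M$, and let $(\lambda,x)$ be an approximate eigenpair with $x\neq0$. The backward error $\eta^\J(A,x,\lambda)$ is finite if and only if $(\mathrm{Im}\,\lambda)\,x^HMx=0$. It is then given by (\ref{scalar}) with $b=\lambda x-Ax$. The Lie algebra is covered by $\sigma_2^\L(X,B)=\sigma_2^\J(X,iB)$.

\bigskip\noindent{\bf Conclusion.} For scalar products with normal cosquare, Theorems \ref{exist} and \ref{main} settle the structured mapping problem in the Frobenius and spectral norms. In particular, either of the two hypotheses of \cite{AA}, orthosymmetry or unitarity, can be dropped if the other is kept. The least spectral norm is then given by (\ref{formula}) and obeys the sharp bounds (\ref{bounds}). The minimal norm problems for a non-normal cosquare are left open.

\end{document}
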